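\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,enumitem,hyperref}
\newcommand{\bmodels}{\models_2}

\begin{document}
\title{Inclusion with repetitions -- a short completeness proof and a correction for the Boolean setting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short completeness proof for inclusion with repetitions}
\institute{}
\maketitle

\begin{abstract}
Inclusion dependencies with repeated attributes are axiomatized by six rules that H\"aggblom extracted from a system of Mitchell. We give a short proof of this completeness theorem, for arbitrary sets of assumptions and unrestricted values. It uses a single team and needs neither a chase nor a case distinction. For a conclusion of arity $n$ the team has at most $n+1$ values, and this bound is optimal. In particular, H\"aggblom's claim that two values suffice is false. Her system for Boolean constants is also incomplete, and we complete it by strengthening one rule and adding a rule that introduces new variables. Finally, we give a short proof that Boolean inclusion with repetitions has no $k$-ary axiomatization, with or without constants.
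\end{abstract}

\section{Introduction}

An inclusion dependency $x\subseteq y$ states that each value of the attribute sequence $x$ also occurs as a value of $y$. The implication problem asks which dependencies follow from a given set. Casanova, Fagin and Papadimitriou \cite{cfp} axiomatized it for sequences without repetitions. We work in team semantics, where attributes are called variables and dependencies are called atoms \cite{galliani}.

With repetitions, an atom such as $ab\subseteq dd$ forces two variables to be equal. Mitchell \cite{mitchell} and Hannula and Kontinen \cite{hk} treat such atoms within larger systems, whose derivations introduce new variables. H\"aggblom \cite{haggblom} isolates six rules $I1$--$I6$ that do without them. Her central result \cite[Theorem~2]{haggblom} is that these rules are complete.\footnote{All references to \cite{haggblom} concern the arXiv version.} We prove this statement in Theorem~\ref{thm:main}, for finite and infinite sets of assumptions.

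Our proof combines two earlier ideas. The proof in \cite{cfp} uses a chase, which is also the model for recent work such as \cite{hiv}. It adds tuples one at a time, pads them with a spare value, and shows by induction that their other entries always record a derivable dependency. H\"aggblom instead takes all assignments that respect the derivable equalities and avoid a certain tuple. She needs two kinds of teams, and several cases to verify the assumptions. We follow her in defining the team outright, but we use the invariant of \cite{cfp} as the definition and keep their spare value. This removes the chase, the induction along it, and the cases. Repetitions cost only one small lemma.

It is further claimed in \cite{haggblom} that two values suffice, so that the rules remain complete for Boolean teams. We do not prove this stronger claim, because it is false. Two of any three Boolean values coincide, so on Boolean teams
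\begin{equation}\label{eq:example}
x_0x_2\subseteq y_1y_2,\quad x_1x_0\subseteq y_1y_2,\quad x_1x_1\subseteq y_1y_2
\quad\text{entail}\quad x_1x_2\subseteq y_1y_2 .
\end{equation}
This entailment fails with three values and is therefore not derivable. The same example refutes the completeness theorem for Boolean constants \cite[Theorem~5]{haggblom}, and we prove a corrected version. The theorem that Boolean inclusion with constants has no $k$-ary axiomatization \cite[Theorem~7]{haggblom} is true. We replace its twelve-case proof by a short argument that also applies without constants. We do not treat the complexity results of \cite{haggblom}. The only outside result used in our proofs is the compactness of propositional logic, and only in Theorem~\ref{thm:bool}.

Section~\ref{sec:prel} fixes notation, and Section~\ref{sec:free} recalls the repetition-free rules. Section~\ref{sec:rep} contains the main proof and the lower bound on the number of values. Section~\ref{sec:bool} deals with Boolean constants and $k$-ary systems, and Section~\ref{sec:conc} lists some remaining questions.

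\section{Preliminaries}\label{sec:prel}

Let $V$ be a set of variables. The letters $a,b,d$ denote single variables, and $p,q,r,u,v,w,x,y,z$ denote finite, possibly empty, sequences. The $i$th entry of $u$ is $u_i$. For a list $I=i_1\dots i_m$ of positions, possibly with repetitions, put $u_I=u_{i_1}\dots u_{i_m}$. Functions are applied to sequences entry by entry.

A \emph{team} $T$ is a set of assignments $s\colon V\to M$ into some set $M$ of values. It is \emph{Boolean} if $M=\{0,1\}$. Put $T[x]=\{s(x)\mid s\in T\}$. An \emph{inclusion atom} of arity $n$ is an expression $x\subseteq y$ with $|x|=|y|=n$, and
\[
T\models x\subseteq y\quad\text{if and only if}\quad T[x]\subseteq T[y].
\]
We write $\Sigma\models x\subseteq y$ if every team satisfying all atoms of $\Sigma$ satisfies $x\subseteq y$. We write $\Sigma\bmodels x\subseteq y$ if this holds for Boolean teams.

\section{Repetition-free inclusion}\label{sec:free}

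An atom is \emph{repetition-free} if neither side lists a variable twice. The following rules are sound and complete for such atoms \cite{cfp}.

\begin{definition}[\cite{cfp}]
The rules $I1$--$I4$ are as follows, where corresponding blocks have equal lengths.
\begin{enumerate}[align=left]
\item[$(I1)$] Infer $x\subseteq x$.
\item[$(I2)$] From $x\subseteq z$ and $z\subseteq y$, infer $x\subseteq y$.
\item[$(I3)$] From $xyz\subseteq uvw$, infer $xzy\subseteq uwv$.
\item[$(I4)$] From $xy\subseteq uv$, infer $x\subseteq u$.
\end{enumerate}
\end{definition}

Already for these atoms, completeness fails in the Boolean setting. We have
\[
x_2x_3x_1\subseteq x_1x_2x_3\ \bmodels\ x_2x_1x_3\subseteq x_1x_2x_3 ,
\]
since the assumption makes $T[x_1x_2x_3]$ closed under rotation, and every rearrangement of a Boolean triple is a rotation of it. A team with $T[x_1x_2x_3]=\{012,120,201\}$ satisfies the assumption but not the conclusion. By soundness, the conclusion is not derivable.

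\section{Inclusion with repetitions}\label{sec:rep}

From now on, variables may be repeated.

\begin{definition}[\cite{mitchell,haggblom}]
We write $\Sigma\vdash x\subseteq y$ if $x\subseteq y$ is derivable from $\Sigma$ by $I1$--$I4$ and the following two rules.
\begin{enumerate}[align=left]
\item[$(I5)$] From $xy\subseteq uv$, infer $xyy\subseteq uvv$.
\item[$(I6)$] From $ab\subseteq dd$ and $z\subseteq vb$, infer $z\subseteq va$.
\end{enumerate}
\end{definition}

The rules are sound for all teams. For $I6$, note that its first premise forces $s(a)=s(b)$ throughout the team.

Fix $\Sigma$, and abbreviate $\Sigma\vdash u\subseteq v$ by $u\preceq v$. This is a preorder by $I1$ and $I2$. The rules $I3$--$I5$ permute, delete and duplicate positions, so
\begin{equation}\label{eq:proj}
u\preceq v\quad\text{implies}\quad u_I\preceq v_I\quad\text{for every list $I$ of positions.}
\end{equation}
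Write $a\equiv b$ if $wa\preceq wb$ and $wb\preceq wa$ for all $w$. Since $\preceq$ is a preorder, $\equiv$ is an equivalence relation. Let $[a]$ be the class of $a$, and let $[u]$ be the sequence of the classes $[u_i]$.

\begin{lemma}\label{lem:eq}
\begin{enumerate}[align=left,label=(\roman*)]
\item If $[u]=[v]$, then $u\preceq v$.
\item If $u\preceq v$ and $v_i\equiv v_j$, then $u_i\equiv u_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By $I2$ we may change one entry at a time, and by $I3$ we may assume that it is the last one. The definition of $\equiv$ then applies.

(ii) By \eqref{eq:proj} and (i), $u_iu_j\preceq v_iv_j\preceq v_iv_i$. Hence $I6$ turns $wu_j\preceq wu_j$ into $wu_j\preceq wu_i$, for every $w$. Now exchange $i$ and $j$.
\qed\end{proof}

\begin{theorem}[Completeness]\label{thm:main}
Let $\Sigma$ be any set of inclusion atoms, and let $x\subseteq y$ have arity $n$. If $\Sigma\models x\subseteq y$, then $\Sigma\vdash x\subseteq y$. It suffices to assume the entailment for teams with at most $n+1$ values.
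\end{theorem}

\begin{proof}
Let $M=\{[x_1],\dots,[x_n],*\}$, where $*$ is not a class. Let $T$ consist of all $s\colon V\to M$ such that, for all variables $a,b$ and sequences $w,z$,
\begin{enumerate}[align=left]
\item[(A)] if $a\equiv b$, then $s(a)=s(b)$;
\item[(B)] if $s(w)=[z]$, then $z\preceq w$.
\end{enumerate}

We show that $T\models\Sigma$. Given $u\subseteq v\in\Sigma$ and $s\in T$, put
\[
t(a)=\begin{cases}s(u_i)&\text{if }a\equiv v_i,\\ *&\text{if there is no such }i.\end{cases}
\]
This is well defined by Lemma~\ref{lem:eq}(ii) and (A) for $s$. By construction, $t(v)=s(u)$ and $t$ satisfies (A). For (B), let $t(w)=[z]$. As $*$ does not occur in $t(w)$, there is a list $I$ with $[w]=[v_I]$. Then $s(u_I)=t(w)=[z]$, so
\[
z\preceq u_I\preceq v_I\preceq w
\]
by (B) for $s$, by \eqref{eq:proj}, and by Lemma~\ref{lem:eq}(i), respectively. Thus $t\in T$, as required.

It follows that $T\models x\subseteq y$. Let $s_0(a)=[a]$ if $[a]\in M$, and $s_0(a)=*$ otherwise. Then $s_0$ satisfies (A), and it satisfies (B) by Lemma~\ref{lem:eq}(i). Hence some $s\in T$ has $s(y)=s_0(x)=[x]$, and (B) gives $x\preceq y$.
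\qed\end{proof}

The same proof gives the completeness of $I1$--$I4$ for repetition-free atoms. Take $\equiv$ to be the identity, and require (B) only for repetition-free $w$ and $z$. Lemma~\ref{lem:eq} is then trivial, and the list $I$ has no repetitions.

We next show that the number of values cannot be lowered.

\begin{theorem}[Optimality]\label{thm:opt}
For every $n\geq1$ there are a finite set $\Pi_n$ of $n$-ary atoms and an $n$-ary atom $x\subseteq y$ such that $\Pi_n\nvdash x\subseteq y$, although $\Pi_n$ entails $x\subseteq y$ on teams with at most $n$ values.
\end{theorem}

\begin{proof}
Take distinct variables $x_0,x_1,\dots,x_n,y_1,\dots,y_n$, and let $x=x_1\dots x_n$ and $y=y_1\dots y_n$. For $0\leq j<i\leq n$, let $x^{ij}$ be $x$ with $x_i$ replaced by $x_j$. Let $\Pi_n$ consist of the atoms $x^{ij}\subseteq y$.

Suppose that $T\models\Pi_n$ has at most $n$ values, and let $s\in T$. Then $s(x_i)=s(x_j)$ for some $j<i$, so $s(x)=s(x^{ij})\in T[y]$.

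Now take all assignments into $\{0,\dots,n\}$ with $s(x_i)=i$ for every $i$ and $s(y)\neq(1,\dots,n)$. This team satisfies $\Pi_n$ but not $x\subseteq y$. By soundness, $\Pi_n\nvdash x\subseteq y$.
\qed\end{proof}

The case $n=2$ is \eqref{eq:example}, and it locates the gap in the proof of \cite[Theorem~2]{haggblom}. For $\Pi_2$, that proof keeps only Boolean assignments with $s(w)\neq00$ for all $w\preceq y$, and asserts that $00$ remains a value of $x$. But $w=x_1x_1$ forces $s(x_1)=1$.

\section{Inclusion with Boolean constants}\label{sec:bool}

Sequences may now contain the constants $\top$ and $\bot$, with $s(\top)=1$ and $s(\bot)=0$ for every assignment $s$. A \emph{term} is a variable or a constant, and the letters in $I1$--$I6$ now range over terms and sequences of terms. A set $R$ of sequences \emph{covers} $p$ if for every Boolean assignment $s$ there is $r\in R$ with $s(r)=s(p)$. In this terminology, the system of \cite{haggblom} reads as follows.

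\begin{definition}[\cite{haggblom}]\label{def:old}
Add the following rules to $I1$--$I6$.
\begin{enumerate}[align=left]
\item[$(B1)$] From $\top\subseteq\bot$, infer any atom.
\item[$(B2)$] From $p\subseteq q$, infer $p\top\subseteq q\top$ and $p\bot\subseteq q\bot$.
\item[$(B3)$] From $\{r\subseteq q\mid r\in R\}$, infer $p\subseteq q$, provided that $R$ is a minimal set covering $p$ and $r_i\in\{p_i,\top,\bot\}$ for all $r\in R$ and all $i$.
\end{enumerate}
\end{definition}

\begin{theorem}[Incompleteness]\label{thm:incomplete}
The Boolean entailment \eqref{eq:example} is not derivable in the system of Definition~\ref{def:old}.
\end{theorem}

\begin{proof}
Consider the following team, in which all further variables have the value $2$. No variable takes the value of a constant.
\[
\begin{array}{ccccccc}
\toprule
\ \bot\ &\ \top\ &\ x_0\ &\ x_1\ &\ x_2\ &\ y_1\ &\ y_2\ \\
\midrule
0&1&2&3&4&2&4\\
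0&1&2&3&4&3&2\\
0&1&2&3&4&3&3\\
\bottomrule
\end{array}
\]
It satisfies the assumptions of \eqref{eq:example} but not the conclusion, so it suffices to show that every rule preserves truth in it. This is clear for $I1$--$I6$ and $B2$, and the premise of $B1$ is false.

Suppose that the premises of $B3$ are true. Then each $r\in R$ has the same constants as $q$, in the same positions, and agrees with $p$ elsewhere. So $R$ has just one member $r$. Since $s(r)=s(p)$ for all Boolean $s$, we have $r=p$, and the conclusion is itself a premise.
\qed\end{proof}

To obtain a complete system, we allow arbitrary finite covers. We also add Mitchell's attribute introduction rule \cite{mitchell}, in the form used in \cite{hk} to simulate the chase within a derivation.

\begin{definition}\label{def:new}
We write $\Sigma\vdash_2p\subseteq q$ for derivability by $I1$--$I6$, $B1$, $B2$ and the following rules.
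\begin{enumerate}[align=left]
\item[$(B3')$] From $\{r\subseteq q\mid r\in R\}$, infer $p\subseteq q$, provided that $R$ is finite and covers $p$.
\item[$(B4)$] From $u\subseteq v$, infer $ua\subseteq vb$, where $b$ is a term and $a$ is a new variable.
\end{enumerate}
Here \emph{new} means that $a$ differs from $b$ and does not occur in $\Sigma$, in an earlier line, or in the last line of the derivation. The supply of new variables is unlimited.
\end{definition}

In the next proof, the new variables do the work of the spare value $*$. The team is of the kind proposed in \cite{haggblom}.

\begin{theorem}[Boolean completeness]\label{thm:bool}
Let $\Sigma\cup\{p\subseteq q\}$ be any set of inclusion atoms with Boolean constants. Then $\Sigma\bmodels p\subseteq q$ if and only if $\Sigma\vdash_2p\subseteq q$.
\end{theorem}

\begin{proof}
All rules except $B4$ preserve truth in a Boolean team. At a use of $B4$, choose for each $s$ in the team some $t$ in the team with $t(v)=s(u)$, and set $s(a):=t(b)$. This makes the new line true and does not affect $\Sigma$, the earlier lines or the last line. Soundness follows.

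For completeness, we first add witnesses in the manner of Henkin. Let $\Sigma_0=\Sigma$, and let $V_0$ consist of the variables of $\Sigma$, $p$ and $q$. For each atom $u\subseteq v$ derivable from $\Sigma_m$ over $V_m$ without $B4$, and each term $b$ over $V_m$, add an atom $ua\subseteq vb$ with its own new variable $a$. This gives $\Sigma_{m+1}$ and $V_{m+1}$. Let $V=\bigcup_mV_m$, and let $\preceq$ now denote derivability from $\bigcup_m\Sigma_m$ over $V$ without $B4$. Define $\equiv$ on terms as before. Then \eqref{eq:proj} and Lemma~\ref{lem:eq} still hold, and
\begin{equation}\label{eq:wit}
\text{if $u\preceq v$, then for every $w$ there is $z$ with $uz\preceq vw$.}
\end{equation}
Moreover, $p\preceq q$ implies $\Sigma\vdash_2p\subseteq q$. Indeed, a derivation depends, directly or indirectly, on finitely many added atoms, and $B4$ introduces these in the order of their stages. So we assume $p\not\preceq q$ and construct a counterexample.

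By $B1$, $\top\not\equiv\bot$. Choose a representative in each class, with $\top$ and $\bot$ representing their own classes, and write $\bar a$ for the representative of $[a]$. No finite subset of $\{r\mid r\preceq q\}$ covers $\bar p$, since otherwise $p\preceq\bar p\preceq q$ by Lemma~\ref{lem:eq}(i) and $B3'$. By compactness, there is a Boolean assignment $h$ with $h(r)\neq h(\bar p)$ for all $r\preceq q$. Put $c=h(\bar p)$. Let $T$ consist of the Boolean assignments $s$ that satisfy (A) for all terms, and
\begin{enumerate}[align=left]
\item[(C)] if $r\preceq q$, then $s(r)\neq c$.
\end{enumerate}
The assignment $a\mapsto h(\bar a)$ belongs to $T$, because $r\preceq q$ implies $\bar r\preceq q$. Hence $c\in T[p]$, whereas $c\notin T[q]$ by (C).

It remains to find, for $u\subseteq v\in\Sigma$ and $s\in T$, some $t\in T$ with $t(v)=s(u)$. By compactness, it suffices to satisfy $t(v)=s(u)$ together with finitely many instances of (A) and (C). Let $w$ list their variables. By $B2$ and \eqref{eq:wit}, there is $z$ such that
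\[
u':=u\top\bot z\ \preceq\ v\top\bot w=:v' .
\]
Put $t(v')=s(u')$. By Lemma~\ref{lem:eq}(ii) and (A) for $s$, this is well defined and satisfies (A) on the entries of $v'$. It also gives the constants their correct values. Finally, if $v'_I\preceq q$, then $u'_I\preceq q$ by \eqref{eq:proj}, so $t(v'_I)=s(u'_I)\neq c$. Thus the chosen instances of (C) hold too.
\qed\end{proof}

\subsection{No $k$-ary axiomatization}

A \emph{$k$-ary axiomatization} for Boolean teams is a complete system of rules ``from $\Delta$, infer $\varphi$'' with $|\Delta|\leq k$ and $\Delta\bmodels\varphi$. Rules with a newness condition, such as $B4$, are not of this form. Following the general method of \cite{cfp}, we find a set of atoms that is closed under all such rules but not under entailment. Our example is a constant-free variant of the one in \cite{haggblom}.

Let $n\geq2$, and let $a,p_1,\dots,p_n,q_1,\dots,q_n$ be distinct variables. Let $r^0=p_1\dots p_1$ have length $n$, and for $1\leq i\leq n$ let $r^i$ be $p$ with $p_i$ replaced by $a$. The set $R=\{r^0,\dots,r^n\}$ covers $p$: either some $p_i$ has the value of $a$, or all $p_i$ have the same value.

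\begin{lemma}\label{lem:cover}
If $S\subsetneq R$ and $S\cup\{q\}$ covers $w$, then $w\in R\cup\{q\}$.
\end{lemma}

\begin{proof}
To \emph{test} a set of variables is to apply the covering property to the assignment that gives $1$ to exactly these variables. Testing the empty set and the set of all variables shows that $w$ contains no constant.

Assume $w\neq r^0$. Testing $\{w_j\}$ gives a member of $R\cup\{q\}$ in which $w_j$ occupies the same positions as in $w$. This member cannot be $r^0$, so $w_j\in\{p_j,q_j,a\}$, and $w_j$ occurs only once in $w$. Testing $\{q_1,\dots,q_n\}$ shows that $w$ equals $q$ or contains no $q_j$. Hence $w\in R\cup\{p,q\}$.

Finally, suppose $w=p$. Testing $\{p_1,\dots,p_n\}$ gives $r^0\in S$, and testing $\{p_i,a\}$ gives $r^i\in S$ for each $i\geq1$. This contradicts $S\neq R$.
\qed\end{proof}

\begin{theorem}\label{thm:kary}
For every $k$, inclusion atoms with repetitions have no $k$-ary axiomatization for Boolean teams, whether or not constants are allowed.
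\end{theorem}

\begin{proof}
Take $n\geq\max(k,2)$ and $\Sigma=\{r\subseteq q\mid r\in R\}$. Let $\Gamma$ consist of the atoms $u\subseteq v$ such that $\Sigma\bmodels u\subseteq v$, and $u_I\in R\cup\{q\}$ whenever $v_I=q$. Then $\Gamma$ contains $\Sigma$ but not its consequence $p\subseteq q$. It suffices to show that $\Gamma$ contains every consequence $u\subseteq v$ of a set $\Delta\subseteq\Gamma$ with $|\Delta|\leq k$. Clearly $\Sigma\bmodels u\subseteq v$, so let $v_I=q$.

For each $u'\subseteq v'\in\Delta$ such that $v'$ contains every $q_j$, fix a list $J$ with $v'_J=q$. Let $S$ consist of the resulting sequences $u'_J$ other than $q$. Then $S\subsetneq R$, since $|R|>k$. By Lemma~\ref{lem:cover}, we need only show that $S\cup\{q\}$ covers $u_I$.

Suppose instead that, for some Boolean $s$, the tuple $c=s(u_I)$ differs from $s(r)$ for all $r\in S\cup\{q\}$. Let $F$ consist of the Boolean assignments that agree with $s$ outside $q$, and let $T=\{t\in F\mid t(q)\neq c\}$. Since $s\in T$, we have $T\not\models u\subseteq v$. We reach a contradiction by showing that $T\models\Delta$.

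As $F[q]=\{0,1\}^n$, the team $F$ satisfies $\Sigma$, and hence $\Delta$. Given $u'\subseteq v'\in\Delta$ and $t\in T$, take $t'\in F$ with $t'(v')=t(u')$. If $v'$ omits some $q_j$, change $t'(q_j)$ if necessary to get $t'\in T$. Otherwise $t'(q)=t(u'_J)$. This is either $t(q)$ or $s(r)$ for some $r\in S$, so it differs from $c$, and again $t'\in T$.
\qed\end{proof}

\section{Conclusion and future work}\label{sec:conc}

We have proved the following.
\begin{itemize}
\item The rules $I1$--$I6$ are complete over unrestricted values. For an $n$-ary conclusion, $n+1$ values suffice and may be needed.
\item For Boolean teams, the systems of \cite{haggblom} are incomplete, while the system of Definition~\ref{def:new} is complete.
\item Boolean inclusion with repetitions has no $k$-ary axiomatization, with or without constants.
\end{itemize}

We have not determined whether $B4$ can be omitted from Definition~\ref{def:new}. The complexity of Boolean entailment also needs a fresh analysis: the PSPACE bound of \cite[Theorem~6]{haggblom} is stated for derivability, which by Theorem~\ref{thm:incomplete} is a different relation.

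\end{document}
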